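# The Limit Assumption for Temporal Antecedents Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner and Siber combined Lewis' counterfactuals with the temporal logic QPTL. Rejecting the Limit Assumption, they proved satisfiability and trace checking decidable. We show that neither result extends to models that are required to satisfy the assumption, understood as the existence of closest traces for every QPTL antecedent. Satisfiability becomes $\Pi^0_1$-complete, already for one fixed, total, LTL-definable similarity relation. For one fixed non-total LTL-definable relation, which is contained in the usual subset relation, trace checking becomes $\Pi^0_1$-complete and satisfiability by a lasso-shaped trace becomes $\Sigma^0_2$-complete. These two problems remain decidable for total QPTL-definable relations and for the subset relation itself. For our non-total relation, it is also undecidable whether two 'Might' counterfactuals have a common QPTL antecedent on a given lasso-shaped trace.

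## 1 Introduction

Explanations of system behavior are often counterfactual. Suppose a buffer overflows on a computation $t$. The statement 'Had the client eventually stopped sending requests, the buffer would never have overflowed' can be written as

$$t\models \mathsf{FG}\,\neg\mathit{req}\ \ \Box\!\!\to\ \mathsf G\,\neg\mathit{overflow}.$$

Its simplest reading inspects the computations closest to $t$ that satisfy the antecedent. The *Limit Assumption* [14] says that such computations exist. On infinite traces it can fail: if $t$ has infinitely many requests, then stopping later is always closer.

The literature offers two responses. One restricts the similarity relation until the assumption holds [3, 5]. The other, taken by Finkbeiner and Siber [7], drops the assumption, admits non-total similarity relations, and quantifies over chains of ever closer traces. Their logic $\mathrm{QPTL}_{cf}$ has decidable satisfiability and trace-checking problems.

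It would be useful to combine the two. A tool would then accept any QPTL-definable relation, check whether the simple reading is justified on a given trace, and search for models on which it is. We show that this is impossible. The table gives the status of each problem when models must satisfy the Limit Assumption for all QPTL antecedents. Without that requirement, every entry is decidable.

| Similarity relation | Trace checking | Lasso satisfiability | Satisfiability |
|---|---|---|---|
| subset relation | decidable | decidable | in $\Pi^0_1$ |
| total, QPTL-definable | decidable | decidable | $\Pi^0_1$-complete |
| QPTL-definable | $\Pi^0_1$-complete | $\Sigma^0_2$-complete | $\Pi^0_1$-complete |

The difficulty does not lie in detecting infinite chains. In our reductions, every reference trace that encodes an instance has an infinite chain of ever closer traces. What is undecidable is whether a temporal formula can isolate such a chain from all the traces at which a descent could stop.

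**Contributions.**

- We prove the arithmetical upper bounds in the table. For satisfiability, the definition alone gives only $\Sigma^1_1$ (Section 3).
- We decide the two lasso problems for total relations and for the subset relation. We then give a fixed total relation for which satisfiability under the assumption is undecidable (Section 4).
- We construct a fixed non-total relation for which both lasso problems are undecidable. It also limits the synthesis of antecedents, which [7] proposes as future work (Section 5).

All proofs are in the appendix.

**Related Work.** The closest result is due to Gaißer, Klumpp and Ribeiro [9]. In a study of belief contraction, they show it undecidable whether every satisfiable LTL formula has an optimal model under a given $\omega$-regular relation. Their relation is the one-step relation of a machine, and optimal models disappear because of finite cycles. The strict part of a similarity relation has no cycles, so that argument does not apply here. They also separate their condition from well-foundedness, by a chain that QPTL can define but LTL cannot. Our examples separate well-foundedness from the condition for all of QPTL.

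Finkbeiner et al. [6] state the Limit Assumption for arbitrary sets of traces, where it amounts to well-foundedness. We follow Lewis and state it for the antecedents that the logic expresses. Carelli et al. [4] prove lower bounds on the size of temporal causes. Wang and Wang [18] show that the parameters for which an $\omega$-regular partial order has an infinite chain can form a non-regular set.

Our decidability proof adapts Ramsey arguments for automatic structures [2, 10, 13]. The reduction in Section 4 uses regular colorings of automatic graphs, a notion studied by Barceló, Figueira and Morvan [1].

## 2 Temporal Logics and Counterfactuals

A *trace* is an infinite word over $\Sigma=2^{AP}$. It is a *lasso* if it has the form $uv^\omega$. We write $\otimes$ for the letterwise pairing of words of equal length. We use two standard facts.

- QPTL defines exactly the $\omega$-regular languages [16]. These are effectively closed under Boolean operations and projection, their emptiness is decidable, and each nonempty one contains a lasso [15].
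- LTL defines exactly the properties that are first-order definable over the ordered positions of a trace [8, 11].

**Definition 1 (Frame).** A *frame* consists of a universe $\mathcal U\subseteq\Sigma^\omega$ and a ternary relation $x\le_t y$, both given by QPTL formulas. For each $t\in\mathcal U$, the relation $\le_t$ must be a preorder on $\mathcal U$ in which $t$ is a least element. We write $x<_t y$ if $x\le_t y$ and $y\not\le_t x$. The frame is *total* if every $\le_t$ is total.

**Example 2.** Fix $X\subseteq AP$. The *changes* of $x$ are the pairs $(n,a)\in\mathbb N\times X$ on which $x$ and $t$ disagree. The *subset relation* puts $x\le_t y$ if every change of $x$ is a change of $y$.

We identify formulas with their languages and let trace quantifiers range over $\mathcal U$. We need two of the conditionals of [7] explicitly.

- 'Might': $t\models P\ \Diamond\!\!\to Q$ iff $P\cap\mathcal U\neq\emptyset$ and for every $x\in P$ there is $y\le_t x$ in $P\cap Q$.
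- 'Universal Would': $t\models P\ \Box\!\!\to_\forall Q$ iff for every $x\in P$ there is $y\le_t x$ in $P$ such that all $z\le_t y$ in $P$ belong to $Q$.

A $\mathrm{QPTL}_{cf}$ formula is a Boolean combination of QPTL formulas and conditionals between them. All conditionals of the logic can be expressed by quantification over traces [7, Lemma 14 and proof of Theorem 15]. The models of a formula in a frame therefore form an effectively $\omega$-regular set. Our upper bounds use nothing else about the logic.

## 3 The Limit Assumption

For non-total relations, the appropriate form of the assumption is the smoothness condition of Kraus, Lehmann and Magidor [12].

**Definition 3 (Limit Assumption).** A trace $m\in P\cap\mathcal U$ is *closest* in $P$ if no $x\in P\cap\mathcal U$ has $x<_t m$. The set $P$ is *smooth at $t$* if for every $x\in P\cap\mathcal U$ some closest $m$ has $m\le_t x$. The *Limit Assumption holds at $t$* if every $\omega$-regular set is smooth at $t$.

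In a total frame, this says that every QPTL antecedent satisfiable in $\mathcal U$ has a closest trace. In any frame, smoothness is exactly what justifies the simple reading of a counterfactual.

**Proposition 4.** *A set $P$ is smooth at $t$ iff the following holds for every set $Q$: we have $t\models P\ \Box\!\!\to_\forall Q$ exactly when all closest traces of $P$ belong to $Q$.*

**Definition 5 (Decision Problems).** A *limit model* of a $\mathrm{QPTL}_{cf}$ formula $\xi$ is a trace $t\in\mathcal U$ that satisfies $\xi$ and at which the Limit Assumption holds. Given a frame and $\xi$, we consider three problems *under the Limit Assumption*:

- *Trace checking:* is a given lasso a limit model of $\xi$?
- *Lasso satisfiability:* is some lasso a limit model of $\xi$?
- *Satisfiability:* is some trace a limit model of $\xi$?

**Theorem 6.** *Under the Limit Assumption, trace checking is in $\Pi^0_1$, lasso satisfiability is in $\Sigma^0_2$, and satisfiability is in $\Pi^0_1$.*

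Only the last bound needs an idea. The assumption depends on a finite prefix of $t$ through a bounded amount of information. This lets us concatenate loops that are good for more and more antecedents into a single limit model.

## 4 Total Similarity Relations

### 4.1 Lasso-shaped Traces

For total relations and for the subset relation, an infinite chain can be rearranged into one of two regular patterns. On a lasso, each pattern yields an antecedent without a closest trace.

**Theorem 7.** *Suppose a frame is total or uses the subset relation. Then the Limit Assumption holds at a lasso $t\in\mathcal U$ iff $<_t$ is well-founded. For such frames, trace checking and lasso satisfiability under the Limit Assumption are decidable.*

### 4.2 Arbitrary Traces

On other reference traces, every temporal formula may confuse a chain with its lower bound. Let $\Delta$ be a finite alphabet. Choose $AP$ so that $\Sigma$ contains disjoint copies of $\Delta$, of $\Delta\times\Delta$, and of a separator $\dagger$.

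**Definition 8 (The Frame $\mathcal F_{lex}$).** The universe is $\Sigma^\omega$. Suppose
$$t=(y_1\otimes y_1')\dagger(y_2\otimes y_2')\dagger\cdots\qquad\text{with }y_k,y_k'\in\Delta^+.$$
We call the pairs $(y_k,y'_k)$ the *blocks* of $t$. The *hybrids* of $t$ are the traces $x_1\dagger x_2\dagger\cdots$ with $x_k\in\{y_k,y_k'\}$. A trace $t$ of any other form has no hybrids.

In $\le_t$, the trace $t$ comes first, the hybrids come next, and all remaining traces are tied last. Of two hybrids, the closer one is the one that uses $y_k'$ in the first block where they differ.

This relation is total. It is first-order definable, and hence LTL-definable.

**Lemma 9.** *Let $t$ have blocks $(y_k,y_k')$.*

1. *If every morphism $h$ from $\Delta^+$ to a finite semigroup has $h(y_k)=h(y_k')$ for almost all $k$, then the Limit Assumption holds at $t$.*
2. *If some finite coloring of $\Delta^+$ with regular color classes separates $y_k$ from $y_k'$ for all $k$, then it fails at $t$.*

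**Example 10.** Let $\xi$ say that $t$ consists of blocks $(a^ib^{j+l},\,a^{i+j}b^l)$ with $i,j,l\ge1$. Taking $i=j=l=k!$ in block $k$ gives a limit model, by the first item. A lasso has finitely many different blocks, so the second item applies to it. Thus $\xi$ has limit models, but none is a lasso.

We now fix a machine for both lower bounds. It is a deterministic Turing machine with a one-way infinite tape that accepts $1^e0v$ iff the $e$-th machine halts on $v\in\{0,1\}^*$. Every configuration has a successor, and the head never leaves the tape.

Let $\Gamma$ consist of the tape symbols (including the blank $\sqcup$), the pairs of a tape symbol and a state, and a border $\#$. A letter is *accepting* if it carries an accepting state. A *start word* is an initial configuration $w\in{\triangleright}\{0,1\}^*$, where $\triangleright$ is the left end marker together with the initial state. The local rule $F:\Gamma^3\to\Gamma$ gives the next content of the middle cell. We put $F(a,\#,c)=\#$, so a head that moves onto a border is lost.

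The set of accepted start words is $\Sigma^0_1$-complete. The set of $e$ for which some word in ${\triangleright}1^e0\{0,1\}^*$ is not accepted is $\Sigma^0_2$-complete [17].

From now on, $\Delta=\Gamma\cup\{\circ\}$. A *row* is a word in $\#(\Gamma\setminus\{\#\})^*\sqcup$ without accepting letters. For a row $r$, the word $F(r)$ results from applying $F$ at every position, reading $\#$ beyond the ends.

**Definition 11 (Test).** A *test for $w$* is a pair of words of equal length
$$y=\circ^{i}\,r_0r_1\cdots r_n\,\circ^{j},\qquad y'=\circ^{i+|r_0|}\,r_0'r_1'\cdots r'_{n'}\,\circ^{j'},$$
where all $r_m$ and $r_m'$ are rows, $n<n'$, $r_0\in\#w\sqcup^+$, and $r_{m+1}=F(r_m')$ for all $m<n$.

The rows $r_{m+1}$ and $r_m'$ occupy the same positions, so being a test is a first-order property of $y\otimes y'$. A test does not require $r_m=r_m'$. The Limit Assumption takes over this comparison.

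**Lemma 12.** *If $w$ is not accepted, then for every morphism $h$ from $\Delta^+$ to a finite semigroup, some test $(y,y')$ for $w$ has $h(y)=h(y')$. If $w$ is accepted, then one finite coloring with regular color classes separates the two words of every test for $w$.*

**Theorem 13.** *Satisfiability under the Limit Assumption is $\Pi^0_1$-complete. Hardness holds for LTL formulas in the fixed total frame $\mathcal F_{lex}$.*

## 5 Non-total Similarity Relations

Without totality, even a single lasso can encode an undecidable question. We want each move to a closer trace to perform one computation step. Transitivity is an obstacle, since two moves must also count as one. We overcome it by working with infinitely many copies of the computation. Each move advances some copies and preserves others as evidence of the earlier moves.

### 5.1 A Restriction of the Subset Relation

A *seed* for a start word $w$ is a word $\sigma\in\#w\sqcup^+\#$. Its *history* is the unique infinite word $H=H_0H_1\cdots$ with
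$$H=\sigma\,F(H_0,H_1,H_2)\,F(H_1,H_2,H_3)\cdots.$$
The history lists the successive configurations on a tape of fixed width. Hence $w$ is accepted iff the history of some seed for $w$ contains an accepting letter.

**Definition 14 (Strip).** A *strip* is a nonempty word $a_1\cdots a_n$ over $\Gamma$ in which each position has *level* 1 or 2. If its levels are $1^i2^j$ with $i\ge3$ and $j\ge1$, its *step* is defined as follows.

- If $a_1$ is accepting, the step changes nothing.
- Otherwise, if $j\ge2$ and $a_{i+1}=F(a_1,a_2,a_3)$, the step lowers position $i+1$ to level 1. It also lowers position 1 to level 0, which removes that position from the strip.

In all other cases there is no step. A strip is *$k$-live* if it admits $k$ successive steps. It is *fresh for $w$* if its levels are $1^i2^j$ with $j\ge1$ and its level-1 part is a seed for $w$.

**Lemma 15.** *For all $w$ and $k$, some fresh strip for $w$ is $k$-live. If $w$ is accepted, one fresh strip for $w$ is $k$-live for all $k$. If $w$ is not accepted, no fresh strip for $w$ of length at most $k$ is $k$-live.*

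We use *input propositions*, which encode an *input track* over $\Gamma\cup\{\dagger\}$, and *work propositions*. The work propositions are one proposition per letter of $\Gamma$, a marker $g$, and two propositions $p_1,p_2$. The sets $\emptyset$, $\{p_1\}$, $\{p_1,p_2\}$ encode the levels 0, 1, 2.

Consider a trace in which every position has exactly one letter and a level, and in which $g$ holds infinitely often and only at level 0. Cutting after each $g$ divides it into *groups*. Its *strips* are the maximal intervals of nonzero level. We call such a strip *fresh* if, for some start word $w$, it is fresh for $w$ and begins where the input track begins a factor $\dagger w\dagger$. The trace is a *scenario* if every group contains a fresh strip.

**Definition 16 (The Frame $\mathcal F_{sub}$).** For scenarios $x,y$ with the same input track and the same letters, let $y\prec x$ if the following hold.

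1. Every work proposition true in $y$ is true in $x$ at the same position.
2. Every group of $y$ contains two distinct groups $I,J$ of $x$. On $I$, the levels of $y$ equal those of $x$. On $J$, they result from one step on every strip of $x$ in $J$.

The universe is $\Sigma^\omega$. We put $y\le_t x$ if $y=t$ or $y=x$. If no work proposition occurs in $t$, we also put $y\le_t x$ whenever $y\prec x$ and $x$ has the input track of $t$.

**Lemma 17.** *The relation of $\mathcal F_{sub}$ is LTL-definable. Each $\le_t$ is a partial order with least element $t$, and it is contained in the subset relation over $AP$.*

Relations designed to satisfy the Limit Assumption, such as that of [3], are likewise obtained by restricting the subset relation.

### 5.2 Checking the Assumption

A *query* is a trace without work propositions whose input track is $\dagger w_1\dagger w_2\cdots$ for start words $w_i$. We write $t_w$ for the query with input track $(\dagger w)^\omega$.

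**Lemma 18.** *In $\mathcal F_{sub}$, the Limit Assumption holds at a lasso-shaped query iff no accepted start word occurs infinitely often among its $w_i$.*

The reason is that the strips of a lasso have bounded length. If the machine does not accept, a descent from a lasso must therefore stop. Since every nonempty $\omega$-regular set contains a lasso, no temporal antecedent can consist only of traces that descend forever.

**Theorem 19.** *Under the Limit Assumption, trace checking is $\Pi^0_1$-complete and lasso satisfiability is $\Sigma^0_2$-complete. Both lower bounds hold for LTL formulas in the fixed frame $\mathcal F_{sub}$. Deciding whether a given frame satisfies the assumption at all of its traces is also $\Pi^0_1$-complete.*

### 5.3 Synthesizing Antecedents

Finding an antecedent $X$ for a single conditional $X\ \Diamond\!\!\to\psi$ is easy: if any antecedent works, then $\psi$ does. Two conditionals already make the problem undecidable. Let $\psi=\neg p_1\,\mathsf U\,(p_1\wedge\#)$, which says that the first strip starts with $\#$, and let
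$$\Phi(X)=(X\ \Diamond\!\!\to\psi)\ \wedge\ (X\ \Diamond\!\!\to\neg\psi).$$
The next result uses the semantics of [7] without any restriction on models.

**Theorem 20.** *In $\mathcal F_{sub}$, for every start word $w$, some set $X$ of traces has $t_w\models\Phi(X)$. Such a set can be chosen QPTL-definable iff it can be chosen LTL-definable iff $w$ is accepted. Deciding whether a given lasso satisfies $\Phi(\varphi)$ for some QPTL formula $\varphi$ is therefore $\Sigma^0_1$-complete.*

A solution of $\Phi$ has no closest trace, so none of the orders $<_{t_w}$ is well-founded. Yet the Limit Assumption holds at $t_w$ whenever $w$ is not accepted.

## 6 Conclusion

Rejecting the Limit Assumption complicates the semantics of $\mathrm{QPTL}_{cf}$, but requiring it of models, for all QPTL antecedents, costs decidability. Satisfiability is lost already for Lewis' total relations. Trace checking is lost with the move to non-total relations, where antecedent synthesis is undecidable as well. We leave open whether satisfiability under the assumption is decidable for the subset relation, and we have not determined the complexity of the decidable cases.

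## References

1. P. Barceló, D. Figueira, R. Morvan. Separating automatic relations. MFCS 2023.
2. P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers over automatic structures: complexity and applications to verification. LICS 2022.
3. R. Beutner, B. Finkbeiner, H. Frenkel, J. Siber. Checking and sketching causes on temporal sequences. ATVA 2023.
4. M. Carelli, B. Finkbeiner, J. Siber. Closure and complexity of temporal causality. LICS 2025. arXiv:2505.10186.
5. N. Coenen, B. Finkbeiner, H. Frenkel, C. Hahn, N. Metzger, J. Siber. Temporal causality in reactive systems. ATVA 2022.
6. B. Finkbeiner, H. Frenkel, N. Metzger, J. Siber. Synthesis of temporal causality. CAV 2024. arXiv:2405.10912.
7. B. Finkbeiner, J. Siber. Counterfactuals modulo temporal logics. LPAR 2023. arXiv:2306.08916.
8. D. Gabbay, A. Pnueli, S. Shelah, J. Stavi. On the temporal analysis of fairness. POPL 1980.
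9. H. Gaißer, D. Klumpp, J. S. Ribeiro. Constructive preference relations: navigating undecidability in rational LTL contraction. NMR 2026. arXiv:2606.16957.
10. Ł. Kaiser, S. Rubin, V. Bárány. Cardinality and counting quantifiers on ω-automatic structures. STACS 2008.
11. H. Kamp. *Tense Logic and the Theory of Linear Order.* PhD thesis, UCLA, 1968.
12. S. Kraus, D. Lehmann, M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.
13. D. Kuske. Is Ramsey's theorem ω-automatic? STACS 2010.
14. D. Lewis. *Counterfactuals.* Blackwell, 1973.
15. D. Perrin, J.-É. Pin. *Infinite Words.* Elsevier, 2004.
16. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science* 49, 1987.
17. R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
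18. H. Wang, W. Wang. The exact complexity of generalized quantifiers in word-, tree-, and ω-automatic structures. arXiv:2612.50723.

## A Additional Preliminaries

A morphism $h$ from nonempty words to a finite semigroup *saturates* a language $L$ if, whenever $h(u_i)=h(v_i)$ for all $i$, we have $u_0u_1\cdots\in L$ iff $v_0v_1\cdots\in L$. We use the following facts [15].

- For finitely many $\omega$-regular languages, a common saturating morphism is computable.
- For every morphism $h$ to a finite semigroup, every infinite word factors as $uw_1w_2\cdots$, where all $h(w_i)$ equal one idempotent $e$ and $h(u)e=h(u)$. The cuts can be chosen from any given infinite set of positions. This follows from Ramsey's theorem.
- An $\omega$-regular language $P$ has finitely many quotients $p^{-1}P=\{x:px\in P\}$, all of them $\omega$-regular.

For a frame, let $R=\{t\otimes x\otimes y: t,x,y\in\mathcal U,\ x\le_t y\}$. Let $R^>$ be defined in the same way with $y<_t x$. Both are $\omega$-regular.

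**Lemma 21.** *Let $t\in\mathcal U$.*

1. *A finite union of sets that are smooth at $t$ is smooth at $t$.*
2. *If the Limit Assumption fails at a lasso $t$, then some lasso starts an infinite $<_t$-descending chain.*

*Proof.* (1) Let $P_1,P_2$ be smooth and, by symmetry, let $x\in P_1\cap\mathcal U$. Choose $m_1\le_t x$ closest in $P_1$. If no trace of $P_2$ is strictly below $m_1$, then $m_1$ is closest in the union. Otherwise some $m_2<_t m_1$ is closest in $P_2$. No trace of $P_1$ is strictly below $m_2$, so $m_2$ is closest in the union.

(2) Let $P$ be $\omega$-regular and not smooth. Let $B$ consist of the traces in $P\cap\mathcal U$ that are above no closest trace of $P$. This set is nonempty, and it is $\omega$-regular because $t$ is a lasso. So it contains a lasso. Each $x\in B$ has a strictly closer trace in $P\cap\mathcal U$, which is again in $B$ by transitivity. ∎

## B Proofs

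### Proof of Proposition 4

Suppose the conditional holds and $m$ is closest in $P$. The witness $y\le_t m$ also satisfies $m\le_t y$, so $m\in Q$.

Suppose $P$ is smooth and all its closest traces are in $Q$. Then any closest $y\le_t x$ is a witness for $x$, since every $z\le_t y$ in $P$ is closest too.

Finally, suppose the equivalence holds for all $Q$. Taking $Q$ to be the set of closest traces shows that $P$ is smooth. ∎

### Proof of Theorem 6

For $\omega$-regular $P$, let $\mathrm{Sm}(P)$ consist of the traces $t$ such that $t\notin\mathcal U$ or $P$ is smooth at $t$. It is defined from $P$ and $R$ by quantification over traces, so it is effectively $\omega$-regular. This gives the first two bounds.

For the third, let $L\subseteq\mathcal U$ be the set of models of $\xi$. Let $h_L$ saturate $L$ and let $h$ saturate $R$. Define the *profile* of $u\in\Sigma^+$ as
$$\pi(u)=\bigl(h_L(u),\ \{h(u\otimes p\otimes p):|p|=|u|\}\bigr).$$
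The map $\pi$ is a morphism to a finite semigroup. Put
$$C(u,P)=\{t: ut\in\mathrm{Sm}(pP)\text{ for all }p\text{ with }|p|=|u|\}.$$
This set is effectively $\omega$-regular and has three properties.

- **(a)** It depends on $u$ only through $\pi(u)$. Indeed, suppose $h(u\otimes p\otimes p)=h(u'\otimes p'\otimes p')$. Then $ut\otimes px\otimes py\in R$ iff $u't\otimes p'x\otimes p'y\in R$. The case $x=y$ covers membership in the universe.
- **(b)** If the Limit Assumption holds at $ut$, then $t\in C(u,P)$ for all $\omega$-regular $P$.
- **(c)** If $ut\in\mathcal U$ and $t\in C(u,Q)$ for every quotient $Q$ of $P$, then $P$ is smooth at $ut$. This follows from Lemma 21(1), since $P=\bigcup_{|p|=|u|}p(p^{-1}P)$.

By (a), we may write $C(\mu,P)$ for a profile $\mu$. Call a pair $(\mu,\varepsilon)$ of profiles *admissible* if $\mu\varepsilon=\mu$, $\varepsilon^2=\varepsilon$, and $uv^\omega\in L$ for words $u,v$ with these profiles. Let $P_1,P_2,\dots$ effectively enumerate the $\omega$-regular languages.

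*Claim.* The formula $\xi$ has a limit model iff some admissible pair satisfies the following for every $k$:
$$\text{there is }v\in\Sigma^+\text{ with }\pi(v)=\varepsilon\text{ and }v^\omega\in\bigcap_{j\le k}C(\mu,P_j).\tag{$*_k$}$$

Condition $(*_k)$ is decidable, because the requirement on $v$ depends only on its image in a computable finite semigroup. The admissible pairs form a computable finite set. The claim therefore gives the $\Pi^0_1$ bound.

For the forward direction, factor a limit model as $uw_1w_2\cdots$, where all $\pi(w_i)$ equal an idempotent $\varepsilon$ and $\mu=\pi(u)$ satisfies $\mu\varepsilon=\mu$. This pair is admissible. Given $k$, let $f$ saturate $C(\mu,P_1),\dots,C(\mu,P_k)$. Coarsen the factorization to $u'w_1'w_2'\cdots$ with all $f(w_i')$ equal. The profiles are still $\mu$ and $\varepsilon$. By (b), the suffix $w_1'w_2'\cdots$ belongs to all $k$ languages. Hence so does $(w_1')^\omega$.

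For the converse, let $v_k$ witness $(*_k)$, and let $f_j$ saturate $C(\mu,P_j)$. By diagonalization, choose $k_1<k_2<\cdots$ such that, for each $j$, the sequence $f_j(v_{k_i})$ is eventually constant. Take $u$ with profile $\mu$ and put
$$t=u\,v_{k_1}v_{k_2}\cdots.$$
Admissibility gives $t\in L$.

For fixed $j$ and all large $i$, we have $v_{k_i}^\omega\in C(\mu,P_j)$. By saturation, the suffix $t_i=v_{k_i}v_{k_{i+1}}\cdots$ is then in $C(\mu,P_j)$ for all large $i$. Given an $\omega$-regular $P$, choose $i$ large enough for all of its finitely many quotients. The prefix before $t_i$ has profile $\mu$, so $P$ is smooth at $t$ by (c). ∎

### Proof of Theorem 7

Let $h$ saturate $R$ and $R^>$. If words $p,q$ are placed over a factor $\tau$ of $t$ of the same length, their *type* is $\langle p,q\rangle=h(\tau\otimes p\otimes q)$. We say that $se^\omega$ *descends* if the words that factor with images $s,e,e,\dots$ belong to $R^>$.

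Consider a factorization $t=\tau_0\tau_1\cdots$ and a word $\alpha$ over $\tau_0$, with $s=\langle\alpha,\alpha\rangle$. We define two patterns. In both, the named types must be independent of $k\ge1$.

- A *comb* has words $a_k,v_k,b_k$ over $\tau_k$ with types $d=\langle b_k,b_k\rangle$, $\lambda=\langle v_k,b_k\rangle$, $\rho=\langle a_k,v_k\rangle$ and $c=\langle a_k,a_k\rangle$. We require that $sd=s$ and that $s\lambda\rho c^\omega$ descends.
- A *ladder* has words $a_k,a_k'$ over $\tau_k$ with types $c=\langle a_k,a_k\rangle=\langle a_k',a_k'\rangle$ and $e=\langle a_k,a_k'\rangle$. We require that $sc=s$, that $c^2=c$, and that $s(ec)^\omega$ descends.

For each choice of types, the traces carrying the pattern form a language $AB^\omega$ with $A,B$ regular. So the set $\mathit{Bad}$ of traces carrying a comb or a ladder is effectively $\omega$-regular.

*Step 1: the assumption fails at every lasso $t\in\mathit{Bad}$.* The cuts and words of a pattern can be written as one annotation of $t$. The valid annotations form a nonempty $\omega$-regular set, so we may choose one that is a lasso. The two sets below are then $\omega$-regular.

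For a comb, take the traces $z_i=\alpha b_1\cdots b_{i-1}v_ia_{i+1}a_{i+2}\cdots$ for $i\ge1$. The pair $(z_i,z_{i+1})$ has type $sd^{i-1}\lambda\rho c^\omega$, which descends. So no $z_i$ is closest.

For a ladder, take all $\alpha\gamma_1\gamma_2\cdots$ with $\gamma_k\in\{a_k,a_k'\}$ in which $a_k$ is chosen infinitely often. Switching every second such choice to $a_k'$ stays in the set. The old and new trace have type $sc^{n_0}ec^{n_1}ec^{n_2}\cdots$ with $n_1,n_2,\ldots\ge1$. This regroups as $s(ec)^\omega$, so again no trace is closest.

*Step 2: if $<_t$ has an infinite descending chain $x_0,x_1,\dots$, then $t\in\mathit{Bad}$.* Passing to a subsequence, we obtain a word $x\in\Sigma^\omega$ and positions $0<n_0<n_1<\cdots$ such that $x_i$ agrees with $x$ before $n_i$. Color each quadruple $i<j<k<l$ by the types, on $[n_k,n_l)$, of all ordered pairs from $(x_i,x_j,x_k,x)$. By Ramsey's theorem, we may assume that the coloring is constant.

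Call $[n_k,n_{k+1})$ *segment $k$*. For $k\ge3$, let $a_k,a_k',v_k,b_k$ be the factors of $x_0,x_1,x_k,x$ on this segment. Define $c,d,e,\lambda,\rho$ from them as in the patterns. Constancy has the following consequences.

- For all $i<k$, the pairs $(x_i,x_i)$ and $(x_i,x_k)$ have types $c$ and $\rho$ on segment $k$. Here we use that the index 1 can be either the first or the second entry of a quadruple.
- For all $i<j<k$, the pair $(x_i,x_j)$ has type $e$ on segment $k$.
- Comparing one segment with two consecutive ones gives $c^2=c$, $d^2=d$ and $\langle v_k,v_k\rangle c=\langle v_k,v_k\rangle$.

Let $\alpha$ be the prefix of $x$ of length $n_3$, and let $s=\langle\alpha,\alpha\rangle$. Its last segment has type $d$, so $sd=s$. For $i\ge3$, put
$$z_i=\alpha b_3\cdots b_{i-1}v_ia_{i+1}a_{i+2}\cdots.$$
The pairs $(z_i,z_i)$ and $(x_i,x_i)$ have the same types, so $z_i\in\mathcal U$. This remains true when any of the $a_k$ are replaced by $a_k'$. Every pair $(z_i,z_{i+1})$ has type $s\lambda\rho c^\omega$. So we have a comb as soon as $z_{i+1}<_t z_i$ for one $i$.

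*The subset relation.* On segment $k$, the changes of $b_k$ are contained in those of $v_k$, and those in the changes of $a_k$. Hence $z_{i+1}\le_t z_i$ for all $i$. The traces $x_4$ and $x_5$ agree before $n_4$, so their changes differ on some segment $k\ge4$. There, $a_k$ has strictly more changes than $b_k$. Thus $z_{k+1}<_t z_{k-1}$, and one of the two intermediate inequalities is strict.

*Total relations.* Put $\beta=\alpha b_3v_4$ and $z'=\beta a_5'a_6'\cdots$. The pair $(z_3,z')$ has type $s\lambda\rho e^\omega$, as does $(x_3,x_4)$. So $z'<_t z_3$. By totality, $z_4<_t z_3$ or $z'<_t z_4$. The first case gives a comb.

In the second case, let $s'=\langle\beta,\beta\rangle$, which satisfies $s'c=s'$. Put $m=\beta a_5'a_6a_7'a_8\cdots\in\mathcal U$. By totality, $m<_t z_4$ or $z'<_t m$. The pair $(z_4,m)$ has type $s'(ec)^\omega$. The pair $(m,z')$ has type $s'(ce)^\omega$, which regroups as $s'(ec)^\omega$. So this type descends, and we have a ladder.

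By Steps 1 and 2 and Lemma 21(2), three conditions on a lasso $t\in\mathcal U$ are equivalent: the assumption fails at $t$; the order $<_t$ is not well-founded; and $t\in\mathit{Bad}$. If $L$ is the set of models of $\xi$ in $\mathcal U$, the two decision problems are therefore membership in and nonemptiness of $L\setminus\mathit{Bad}$. ∎

### Proof of Lemma 9

(1) By totality, it suffices to find a closest trace in each nonempty $\omega$-regular $P$. This is immediate if $P$ contains $t$ or contains no hybrid. Otherwise, let $h$ saturate $P$, and choose $k_0$ with $h(y_k)=h(y_k')$ for all $k\ge k_0$. Switching a hybrid in $P$ to $y_k'$ in all these blocks keeps it in $P$ and does not move it further from $t$. Only finitely many hybrids result. The least of them is closest in $P$.

(2) Choose a color that infinitely many $y_k'$ have. Let $P$ consist of the traces in $(\Delta^+\dagger)^\omega$ with only finitely many blocks of this color. The set $P$ is $\omega$-regular and excludes $t$. It contains a hybrid, since each block offers a word of another color.

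Every hybrid in $P$ uses $y_k$ in some block where $y_k'$ has the chosen color. Switching that block gives a strictly closer hybrid in $P$. So $P$ has no closest trace. ∎

### Proof of Lemma 12

Let $c_0=w,c_1,c_2,\dots$ be the configurations of the machine, written without trailing blanks.

Suppose $w$ is not accepted, and let $h$ map into a semigroup with $N$ elements. Choose $\ell$ such that $h(\circ^\ell)$ is idempotent and $\ell\ge|c_m|+2$ for all $m\le N$. For these $m$, let $r_m$ be $\#c_m$ padded with blanks to length $\ell$. There are $n<n'\le N$ with $h(r_0\cdots r_n)=h(r_0\cdots r_{n'})$. Then
$$y=\circ^{\ell}\,r_0\cdots r_n\,\circ^{(n'-n+2)\ell},\qquad y'=\circ^{2\ell}\,r_0\cdots r_{n'}\,\circ^{\ell}$$
form a test with $h(y)=h(y')$.

Now suppose $c_T$ contains an accepting letter. Color a word by two pieces of information:

- its number of borders, capped at $T+1$;
- the set of $m\le T$ for which the $(m+1)$-th border exists and, together with the longest following factor free of $\#$ and $\circ$, forms a word in $\#c_m\sqcup^*$.

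There are finitely many colors, and their classes are regular. Suppose both words of a test have the same color. We know $r_0\in\#c_0\sqcup^*$. If $m<\min(n,T)$ and $r_m\in\#c_m\sqcup^*$, then equality of colors gives $r_m'\in\#c_m\sqcup^*$. Since $r_m'$ ends in a blank, the head is not lost, and $r_{m+1}=F(r_m')\in\#c_{m+1}\sqcup^*$.

Rows contain no accepting letter, so this induction forces $n<T$. But then $y$ has $n+1\le T$ borders and $y'$ has more. Their colors differ, a contradiction. ∎

### Proof of Theorem 13

Membership is Theorem 6. From $w$, compute an LTL formula $\xi_w$ saying that the reference trace consists of infinitely many blocks, each a test for $w$.

If $w$ is accepted, then $\xi_w$ has no limit model, by Lemmas 12 and 9(2). Otherwise, enumerate the morphisms $h_1,h_2,\dots$ from $\Delta^+$ to finite semigroups, up to isomorphism. By Lemma 12, we can choose as block $k$ a test whose two words have the same image under $h_1\times\cdots\times h_k$. By Lemma 9(1), the resulting trace is a limit model of $\xi_w$. ∎

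### Proof of Lemma 15

Take a seed $\sigma$ and the prefix of its history of length $|\sigma|+k+1$, with levels $1^{|\sigma|}2^{k+1}$. This strip is fresh and $k$-live. If the first accepting letter of the history is $H_k$, then $k$ steps bring it to the front, and all later steps are possible. This proves the first two statements.

For any fresh strip, induction on the number of steps shows that the removed letters, followed by the current level-1 part, form a prefix of the history of its seed. If $w$ is not accepted, the first letter is therefore never accepting, and every step shortens the strip. ∎

### Proof of Lemma 17

All conditions quantify only over positions, such as the endpoints of groups and strips. So the relation is first-order definable, and hence LTL-definable.

The relation $\prec$ is irreflexive, because $I$ and $J$ are distinct. Suppose $z\prec y\prec x$. Condition 1 clearly holds for $z$ and $x$. Every group of $z$ contains a group of $y$ on which $z$ and $y$ have the same levels. That group contains witnesses $I,J$ for $y\prec x$, and these are also witnesses for $z\prec x$. So $\prec$ is transitive.

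A trace without work propositions is not a scenario, so adding it as a least element preserves the order axioms. Relative to such a trace, the changes of a scenario with the same input track are exactly its work propositions. Condition 1 thus gives the containment. The cases $y=t$ and $y=x$ are immediate. ∎

For the remaining proofs, call a group *$k$-live* if all its strips are $k$-live.

**Lemma 22.** *Let $t$ be a lasso-shaped query in which the start word $w$ occurs infinitely often. Then $t\models\Phi(X)$ for some set $X$. If $w$ is accepted, $X$ can be chosen LTL-definable. Every solution $X$ is nonempty and has no closest trace.*

*Proof.* Let $x$ be a scenario with distinct groups $G,I_1,J_1,I_2,J_2,\dots$, listed from left to right, where $G$ and all $J_k$ are 1-live. Build $y$ from $x$ as follows.

- Keep $g$ only at the ends of the $J_k$.
- Keep the levels on each $I_k$, and perform one step on every strip in each $J_k$.
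- In $G$, retain one fresh strip, either unchanged or after one step.
- Set all other levels to 0.

The $k$-th group of $y$ contains $I_k$, and with it a fresh strip. So $y$ is a scenario, and $y\prec x$. The first strip of $y$ starts with $\#$ or with $\triangleright$, according to our choice in $G$. We can thus make $\psi$ true or false as we wish.

Let $X$ consist of the scenarios with the input track of $t$ that have infinitely many $k$-live groups for every $k$. To see that $X$ is nonempty, place a $k$-live fresh strip for $w$, for each $k$, at well-separated occurrences of $\dagger w\dagger$. Follow each strip by a $g$, and give all other positions level 0 and the letter $\sqcup$.

For $x\in X$, choose $I_k$ and $J_k$ to be $(k+1)$-live. For $k\ge2$, the $k$-th group of $y$ is then $k$-live, so $y\in X$. Hence $t\models\Phi(X)$.

If $w$ is accepted, take a fresh strip for $w$ that is $k$-live for all $k$. Let $K$ be the finite set of strips obtained from it by zero or more steps. Now let $X$ consist of the scenarios with the input track of $t$ whose strips all belong to $K$. This set is first-order definable, because $K$ is finite and $t$ is a lasso. It is nonempty as before and closed under both versions of the construction. So it is an LTL-definable solution.

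Finally, any solution $X$ is nonempty by the semantics of 'Might'. Below each $x\in X$, it contains a trace satisfying $\psi$ and one satisfying $\neg\psi$. One of them differs from $x$ and is strictly closer by antisymmetry. ∎

### Proof of Lemma 18

Let $t$ be a lasso-shaped query. If an accepted start word occurs infinitely often, the assumption fails by Lemma 22.

Suppose no such word exists but the assumption fails. By Lemma 21(2), some lasso $x_0$ starts an infinite descending chain. The chain cannot contain $t$. So it is a chain $x_0\succ x_1\succ\cdots$ of scenarios with the input track of $t$. Since $x_0$ is a lasso with infinitely many positions of level 0, its strips have length at most some $B$.

We show by induction on $n$ that every group of $x_n$ contains a strip obtained by $n$ steps from a fresh strip of $x_0$ located in that group. For $n=0$, this is the definition of a scenario. Every group of $x_{n+1}$ contains a group $J$ of $x_n$ in which all strips take a step, which gives the induction step.

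For $n=B$, we obtain infinitely many $B$-live fresh strips of $x_0$. Since $t$ is a lasso, all but finitely many of them are fresh for a start word that occurs infinitely often. Such a word is not accepted, contradicting Lemma 15. ∎

### Proof of Theorem 19

The first two upper bounds are Theorem 6. By Lemma 18, the lasso $t_w$ is a limit model of $\mathit{true}$ iff $w$ is not accepted. So trace checking is $\Pi^0_1$-hard.

Let $\xi_e$ be an LTL formula for the queries whose start words all lie in ${\triangleright}1^e0\{0,1\}^*$. If such a word $w$ is not accepted, then $t_w$ is a limit model of $\xi_e$. Conversely, in any lasso-shaped limit model of $\xi_e$, some start word occurs infinitely often, and by Lemma 18 it is not accepted. So lasso satisfiability is $\Sigma^0_2$-hard.

A frame satisfies the assumption everywhere iff $\mathcal U\subseteq\mathrm{Sm}(P)$ for every $\omega$-regular $P$, which is a $\Pi^0_1$ condition. For hardness, modify $\mathcal F_{sub}$ so that, for every $t\ne t_w$, we have $y\le_t x$ exactly when $y=t$ or $y=x$. This frame is LTL-definable, and the assumption trivially holds at these $t$. It therefore holds everywhere iff $w$ is not accepted. ∎

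### Proof of Theorem 20

Lemma 22 gives a solution for every $w$, and an LTL-definable one if $w$ is accepted. By the same lemma, a QPTL-definable solution violates the Limit Assumption at $t_w$. In that case $w$ is accepted, by Lemma 18. This proves the equivalences and hardness. For membership in $\Sigma^0_1$, enumerate the formulas $\varphi$ and check $\Phi(\varphi)$ on the given lasso [7, Theorem 16]. ∎
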